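# Following the central path to the optimal face of linear programs with random signs

Claude

*Autonomous unpublished manuscript*

We study the number of interior-point iterations needed to reach the optimal face of a linear program. The data are arbitrary, and the directions of the $n$ sign constraints are chosen by fair coins, conditionally on the existence of a central path. A starting point near that path is assumed to be given. We prove that a predictor–corrector algorithm with trust-region steps finds a strictly complementary solution in $O(n\log n)$ expected iterations, for all real data, degenerate or not. The ordinary predictor–corrector algorithm, with a standard termination test, needs $O(n\log L)$ expected iterations for integer data of length $L$ and an initial gap of at most $2^{O(L)}$. For nondegenerate data with $m$ equations, the leading factor $n$ becomes $\min(m,n-m)$. We also give nondegenerate data for which following the path in any fixed two-sided neighborhood takes $\Omega(\min(m,n-m)\log n)$ line segments on average.

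*Key words:* Linear programming, primal–dual methods, optimal partition, average-case analysis, central curve.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $0<m<n$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. Each sign vector $\sigma\in\{-1,1\}^n$ gives a linear program (LP$_\sigma$):

$$\min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax=b,\quad \sigma_jx_j\ge 0\ \ (j=1,\dots,n),$$

whose dual is (LD$_\sigma$):

$$\max\ b^{\mathrm T}y\quad\text{s.t.}\quad A^{\mathrm T}y+s=c,\quad \sigma_js_j\ge 0\ \ (j=1,\dots,n).$$

A feasible pair $(x,s)$ is *strictly feasible* if none of its components vanishes. When feasible pairs exist, some optimal pair is *strictly complementary*: the supports $B$ of $x$ and $N$ of $s$ partition $\{1,\dots,n\}$ (Goldman and Tucker [10]). This *optimal partition* is unique, and the strictly complementary pairs form the relative interior of the optimal face.

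Mehrotra and Ye [16] showed that, for integer data of input length $L$, interior-point algorithms find such a pair within the usual $O(\sqrt nL)$ iterations. They also gave a scaling-independent rule for guessing $(B,N)$, based on Tapia's indicator [9], and proved that its guess is eventually correct. In their experiments no problem needed more than 51 iterations. This raises the question of whether the cost of reaching the optimal face typically depends on the size of the data at all. In the worst case it does: Allamigeon et al. [4] constructed central paths that take exponentially many steps in $n$.

For the simplex method, a classical answer to questions of this kind comes from the *sign-invariant model*, in which the data are arbitrary and only $\sigma$ is random. Put

$$d=\min(m,n-m).$$

Adler [1] and Haimovich [12] proved that, for nondegenerate data, a nonempty parametric simplex path has $O(d)$ pivots on average. We prove a counterpart for the central path.

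Let $\mathcal F$ be the set of sign vectors that admit a strictly feasible pair, and assume that $\nu=|\mathcal F|\ge1$. Throughout, $\mathbb E$ denotes the average over $\sigma\in\mathcal F$. Let $p_j$ be the probability that $j\in B$, and let

$$\kappa=\sum_{j=1}^n\min(p_j,1-p_j).$$

Then $\kappa+d\le n$. We call the data *nondegenerate* if, for every basis, all basic primal variables and all nonbasic dual slacks are nonzero. In that case $|B|=m$ for every $\sigma\in\mathcal F$, and so $\kappa\le d$.

Our upper bounds assume a starting point in the usual small neighborhood of the central path. This point may depend on $\sigma$ in any way. The results are as follows.

(i) The predictor–corrector algorithm of Mizuno et al. [17] reduces the gap by a factor $\mathrm e^T$ in $O(\kappa\log n+d\log(T+2))$ expected iterations. For integer data and an initial gap of at most $2^{O(L)}$, the rule of [16] followed by a projection gives a strictly complementary pair after $O((\kappa+d)\log L)$ expected iterations.

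(ii) If the trust-region direction of Lan et al. [13] is also tried at each iteration, such a pair is found in $O((\kappa+d)\log n)$ expected iterations. This holds for all real data and every initial gap.

(iii) For all large $n$ and all $m$, there are nondegenerate data for which following the path in a fixed two-sided neighborhood takes $\Omega(d\log n)$ line segments on average, with $T=O(n\log n)$. Thus the first bound in (i) is attained up to a constant factor.

With $n$ in place of $\kappa$ and $d$, the upper bounds pass to every distribution of the data that is invariant under sign changes of the variables, conditioned on strict feasibility.

The closest earlier work is that of Dedieu et al. [7], refined by De Loera et al. [8]. They view the central paths of all sign vectors as parts of one algebraic curve, and they bound the average Euclidean total curvature by a linear function of the dimension. We borrow this viewpoint and their use of integral geometry. Euclidean curvature depends on the scaling, however, and their results do not bound a number of iterations.

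To our knowledge, the best data-independent iteration bound available in this model comes from the algorithm of Allamigeon et al. [5]. Its iteration count is $O(\sqrt n\log n)$ times a sum of $n$ terms, each bounded by the length of a parametric simplex path. With $O(d)$ pivots per path, this gives $O(n^{3/2}d\log n)$ for nondegenerate data. Our bound removes the factor $n^{3/2}$.

The bounds of Vavasis and Ye [23] and of Monteiro and Tsuchiya [18, 19] involve $n^{3.5}$ times the logarithm of a condition number of $A$. We follow these authors in dividing the path into curved and nearly straight parts. The bounds of Ye [25] and Anstreicher et al. [6] concern particular distributions of the data, for which the optimal solution is well conditioned. Strongly polynomial algorithms for linear programming have recently been announced (see Li et al. [14]), but they use different methods and have large exponents.

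Our main new tool is an inequality for the indicator $u_j=\mathrm d\ln|x_j|/\mathrm d\ln\mu$ itself. It tends to 0 or 1 at the end of the path. We show that its distance from $[0,1]$, summed over $j$ and integrated over the whole path, is at most $2\kappa\ln n$ on average.

Section 2 proves this inequality. Section 3 studies the parts of the path on which the indicator is nearly constant. The algorithms are analyzed in Section 4, and the lower bound is proved in Section 5. Section 6 contains additional remarks.

## 2. Bounding the indicator along the central paths

Products and quotients of vectors are taken componentwise. We write $e$ for the vector of ones, $e_N$ for the incidence vector of $N$, $X=\mathrm{Diag}(x)$ and $S=\mathrm{Diag}(s)$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

Any two feasible pairs satisfy

$$(x-\bar x)^{\mathrm T}(s-\bar s)=0.\tag{1}$$

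The dual problem minimizes a linear function of $s$ over an affine space with $n-m$ equations, subject to the sign constraints. Hence each statement about $x$ has a dual version about $s$, with $m$ replaced by $n-m$.

For $\sigma\in\mathcal F$, $w>0$ and $\mu>0$, exactly one strictly feasible pair satisfies $xs=\mu w$, and it is analytic in $\mu$. For $w=e$ these pairs form the *central path*, which converges to a strictly complementary pair as $\mu\to0$ (see [11, 15]).

Along the central path we use the parameter $t=\ln\mu$, and a prime denotes $\mathrm d/\mathrm dt$. Let $P$ be the orthogonal projection onto $W=X^{-1}\ker A$. The *indicator* is $u=x'/x$. Since $u\in W$ and $e-u=s'/s\in W^\perp$, we have $u=Pe$. Put

$$U=\mathrm{Diag}(u),\qquad h=u(e-u),\qquad g=\|PU(I-P)\|_F,\qquad v=\sum_j\mathrm{dist}(u_j,[0,1]).$$

The components of $h$ sum to $u^{\mathrm T}(e-u)=0$. A negative component equals $-v_j(1+v_j)$, where $v_j=\mathrm{dist}(u_j,[0,1])$. Therefore

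$$\|h\|\le\|h\|_1\le 2v(1+v).\tag{2}$$

We first consider all the paths together. Fix $w>0$. For real $\mu\neq0$, let $Z(\mu)$ be the set of real solutions of

$$Ax=b,\qquad s-c\in\mathrm{range}(A^{\mathrm T}),\qquad xs=\mu w.\tag{3}$$

For $\mu>0$, this set has one point for each $\sigma\in\mathcal F$. For $\mu<0$, the pairs $(x,-s)$ are the corresponding points for the data $(A,b,-c)$ at the parameter $|\mu|$. The reality of the solutions, used in the next proof, is known from Varchenko [22]; see also [8].

**Lemma 1.** *The set $Z(\mu)$ has $\nu$ points for every real $\mu\ne0$. If $f$ is a polynomial of degree at most $k$, then $\prod_{(x,s)\in Z(\mu)}f(x,s)$ is given, for all real $\mu\neq 0$, by one polynomial in $\mu$ of degree at most $k\nu$.*

**Proof.** Let $V$ be the set of complex solutions $(x,s,\mu)$ of (3) with $\mu\ne0$. We claim that the projection $V\to\mathbb C\setminus\{0\}$ is proper. Otherwise, by symmetry, we may assume that there is a sequence in $V$ with $\mu^i\to\bar\mu\ne0$, $\|x^i\|\to\infty$ and $x^i/\|x^i\|\to z$. Then $Az=0$, so $z^{\mathrm T}s^i=z^{\mathrm T}c$. Thus

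$$\|x^i\|\,z^{\mathrm T}c=\sum_{j:\,z_j\ne0}\mu^iw_j\frac{z_j\|x^i\|}{x^i_j}\ \longrightarrow\ \bar\mu\sum_{j:\,z_j\neq0}w_j\neq0 .$$

This is impossible, since the left side is either zero or unbounded.

The fibers of the projection are compact affine varieties, hence finite. Also, $V$ is cut out by $n$ equations in a space of dimension $n+1$. Every component of $V$ is therefore a curve on which $\mu$ is not constant. Outside a finite set of values of $\mu$, the projection is a finite covering, and the product of $f$ over a fiber is a rational function of $\mu$. By properness, this function has no pole in $\mathbb C\setminus\{0\}$.

Now let $\mu\ne0$ be real. A complex solution has $\mathrm{Im}\,x\in\ker A$ and $\mathrm{Im}\,s\in\mathrm{range}(A^{\mathrm T})$, whence

$$0=(\mathrm{Im}\,x)^{\mathrm T}\mathrm{Im}\,s=-\mu\sum_jw_j(\mathrm{Im}\,x_j)^2/|x_j|^2 .$$

So every solution is real. It is also nonsingular: if $S\Delta x+X\Delta s=0$ and $\Delta x^{\mathrm T}\Delta s=0$, then $\sum_j(s_j/x_j)\Delta x_j^2=0$, and all the ratios $s_j/x_j$ have the same sign. By the implicit function theorem and properness, the projection is a covering near $\mu$. Hence $|Z(\mu)|$ is the degree of the covering, which must be $\nu$, and the rational function equals the stated product.

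Finally, (1) gives

$$x(\mu)^{\mathrm T}s(1)+x(1)^{\mathrm T}s(\mu)=(\mu+1)e^{\mathrm T}w$$

along each path with $\mu>0$, and all the terms on the left are positive. So each path is bounded as $\mu\to0$ and is $O(\mu)$ as $\mu\to\infty$. The rational function thus has no pole at 0 and has degree at most $k\nu$. □

Lemma 1 lets us count zeros. If $f$ vanishes identically on no path, then the product is a nonzero polynomial. Its order of vanishing at any $\mu$ is at least the number of vanishing factors. Hence *the average number of zeros of $f$ on a path is at most $\deg f$.*

Next we compare the two ends of the central paths. Fix $j$. By the Goldman–Tucker theorem applied to the recession cones, exactly one of $x_j$ and $s_j$ is bounded on its feasible set. Suppose that it is $x_j$, and that $\max|x_j|=\beta$. For every feasible $\bar x$,

$$\frac{\bar x_j}{x_j(\mu)}\le\frac{\bar x^{\mathrm T}s(\mu)}{\mu}=n+\frac{c^{\mathrm T}\bar x-c^{\mathrm T}x(\mu)}{\mu}\le n+O(1/\mu).$$

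The bounded semialgebraic function $x_j(\mu)$ has a limit as $\mu\to\infty$, and it follows that

$$|x_j(\infty)|\ge\beta/n>0.\tag{4}$$

Thus, at each end $\mu=0$ and $\mu=\infty$ of a path, exactly one of $x_j$ and $s_j$ has a finite nonzero limit. Define

$$\rho=\sum_\sigma\ln|x_j^\sigma(0)|-\sum_\sigma\ln|x_j^\sigma(\infty)|,$$

where each sum runs over those $\sigma\in\mathcal F$ for which the limit is finite and nonzero.

**Lemma 2.** *Let $\delta=(1-p_j)\nu$. Each sum in the definition of $\rho$ has $\nu-\delta$ terms, and*

$$\rho\le\min(\delta,\nu-\delta)\ln n .$$

*The same statements hold for the data $(A,b,-c)$, with the same $\delta$.*

**Proof.** The products of $x_j$ and of $s_j$ over $Z(\mu)$ are polynomials whose product is $\mu^\nu$. So the first is a monomial $\gamma\mu^{k}$. At either end, each factor $x_j^\sigma$ either has a finite nonzero limit or is asymptotic to $\mu$ divided by the limit of $s_j^\sigma$. Hence exactly $k$ factors are of the second kind at each end, for $\mu>0$ and also for $\mu<0$. Letting $\mu\downarrow0$ shows that $k=\delta$. Moreover,

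$$\gamma=\frac{\prod x_j^\sigma(0)}{\prod s_j^\sigma(0)}=\frac{\prod x_j^\sigma(\infty)}{\prod s_j^\sigma(\infty)},$$

with the products taken over the finite nonzero limits. So $\rho$ does not change if $x_j$ is replaced by $s_j$ in its definition. It therefore suffices to prove $\rho\le(\nu-\delta)\ln n$, whose dual version is $\rho\le\delta\ln n$.

Let $\alpha_\sigma$ be the maximum of $|x_j|$ on the optimal face of (LP$_\sigma$), which is bounded. Let $\beta_\sigma$ be the supremum of $|x_j|$ on the feasible set. We claim that

$$\text{the positive }\alpha_\sigma\text{ and the finite }\beta_\sigma\text{ form the same multiset.}\tag{5}$$

Let $\phi_\sigma(\tau)$ be the optimal value of (LP$_\sigma$) under the additional constraint $|x_j|=\tau$. This function is convex and piecewise linear on a closed interval. By strict dual feasibility, it is bounded below by an affine function of positive slope. So $\phi_\sigma(\tau)-\mu\ln\tau$ has a unique minimizer $\xi_\sigma(\mu)$, characterized by $\mu/\xi_\sigma\in\partial\phi_\sigma(\xi_\sigma)$. This characterization shows the following.

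- For small $\mu$, $\xi_\sigma(\mu)$ equals $\alpha_\sigma$ if $\alpha_\sigma>0$, and is a fixed positive multiple of $\mu$ otherwise.
- For large $\mu$, $\xi_\sigma(\mu)$ equals $\beta_\sigma$ if $\beta_\sigma<\infty$, and is a fixed positive multiple of $\mu$ otherwise.

Take the weights $w_j=1$ and $w_i=\eta$ for $i\ne j$, and let $(x,s)$ be the solution of (3) with signs $\sigma$. By convexity, the function $F(x)=c^{\mathrm T}x-\mu\ln|x_j|$ satisfies

$$F(\bar x)-F(x)\ge\sum_{i\ne j}s_i(\bar x_i-x_i)\ge-(n-1)\eta\mu$$

for every feasible $\bar x$. Hence $|x_j|\to\xi_\sigma(\mu)$ as $\eta\to0$.

By Lemma 1, the coefficients of $\prod_\sigma(z-\xi_\sigma(\mu)^2)$, viewed as a polynomial in $z$, are then pointwise limits on $\mu>0$ of polynomials in $\mu$ of degree at most $2\nu$. So they are polynomials in $\mu$. The formulas for small $\mu$ and for large $\mu$ give two factorizations of this one polynomial in $(z,\mu)$, into factors of the forms $z-a$ and $z-a\mu^2$ with $a>0$. Uniqueness of factorization proves (5).

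The first sum in $\rho$ runs over the $\sigma$ with $\alpha_\sigma>0$, and $|x_j^\sigma(0)|\le\alpha_\sigma$. The second runs over the $\sigma$ with $\beta_\sigma<\infty$, and $|x_j^\sigma(\infty)|\ge\beta_\sigma/n$ by (4). Now (5) gives $\rho\le(\nu-\delta)\ln n$. □

**Theorem 1.** *For all real data with $\mathcal F\neq\emptyset$,*

$$\mathbb E\int_{-\infty}^{\infty}v\,\mathrm dt\le2\kappa\ln n\qquad\text{and}\qquad\mathbb E\int_{-\infty}^{\infty}g\,\mathrm dt\le\pi d .$$

**Proof.** Fix $j$, and consider $\ln|x_j|$ as a function of $t$ on the $2\nu$ central paths of $(A,b,c)$ and $(A,b,-c)$. Each of these functions has derivative $u_j$ and finitely many monotone pieces. For all but finitely many levels $\lambda$, every crossing of the level is transversal and no limit equals $\lambda$. Let $n_\uparrow(\lambda)$ and $n_\downarrow(\lambda)$ be the total numbers of upward and downward crossings.

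By Lemma 1, $\prod_{Z(\mu)}(\mathrm e^{2\lambda}-x_j^2)$ is a polynomial in $\mu$, and it is not zero. As $\mu\to\infty$, exactly $\delta$ of its factors grow like $\mu^2$, and the others stay bounded. So its degree is at most $2\delta$. Counting its positive and negative roots with multiplicity gives

$$n_\uparrow+n_\downarrow\le2\delta .$$

Let $n_0(\lambda)$ and $n_\infty(\lambda)$ count the finite limits of $\ln|x_j|$ that exceed $\lambda$, as $t\to-\infty$ and as $t\to\infty$ respectively. By Lemma 2, the remaining limits are $2\delta$ values $-\infty$ at the first end and $2\delta$ values $+\infty$ at the second. Hence

$$n_\uparrow-n_\downarrow=2\delta+n_\infty-n_0 .$$

Subtracting, we obtain $2n_\downarrow\le n_0-n_\infty$.

We integrate this over $\lambda$. The integral of $n_\downarrow$ is the sum of $\int\max(-u_j,0)\,\mathrm dt$ over the $2\nu$ paths. The two lists of finite limits have the same length, so the integral of $n_0-n_\infty$ is the sum of the two values of $\rho$, for $c$ and for $-c$. Lemma 2 now yields

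$$\mathbb E\int\max(-u_j,0)\,\mathrm dt\le\min(p_j,1-p_j)\ln n .$$

The dual version gives the same bound for $\max(u_j-1,0)$. Summing over $j$ proves the first inequality.

For the second, let $\psi(t)$ be the unit Plücker vector of $W^\perp=\mathrm{range}(XA^{\mathrm T})$. Its coordinates are proportional to $\det(A_J)\prod_{i\in J}x_i$, where $|J|=m$. If $\psi=z_1\wedge\dots\wedge z_m$ with orthonormal $z_k$, then

$$\psi'=\sum_k z_1\wedge\dots\wedge PUz_k\wedge\dots\wedge z_m .$$

The terms are mutually orthogonal, so $\|\psi'\|=g$.

By Crofton's formula, the length of a curve on the unit sphere is $\pi$ times its expected number of intersections with a uniformly random hyperplane through the origin. For $\psi$, these intersections are the zeros of a polynomial of degree $m$ in $x$, which almost surely vanishes identically on no path. Thus $\mathbb E\int g\,\mathrm dt\le\pi m$. The dual version, applied to $W=S\ker A$, gives $\pi(n-m)$. □

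## 3. Identifying the optimal partition on the central path

Put $q=\|h\|^2+g^2$. We show that the indicator selects a fixed partition on each interval where $q$ is small. We begin with the end of the path, using the estimates behind Theorem 1 of [16].

**Lemma 3.** *For each $\sigma\in\mathcal F$ there is a number $\Gamma$ such that $\|u-e_N\|+g\le\Gamma\mu$ along the central path, where $(B,N)$ is the optimal partition. For integer data one can take $\Gamma=2^{O(L)}$.*

**Proof.** Let $(x^*,s^*)$ be strictly complementary, with all nonzero components at least $\zeta$ in absolute value. Choose $\chi$ so that for every $z\in\ker A$ there is $\bar z\in\ker A$ with $\bar z_N=z_N$ and $\|\bar z_B\|\le\chi\|z_N\|$. For integer data we can take $1/\zeta$ and $\chi$ to be $2^{O(L)}$, by Cramer's rule and by averaging at most $n$ vertices of each optimal face.

By (1), the nonnegative numbers $x_j^*/x_j$ and $s_j^*/s_j$ sum to $n$. So $|x_j|\ge\zeta/n$ on $B$ and $|x_j|\le n\mu/\zeta$ on $N$. Let $D=\mathrm{Diag}(e_N)$. For $z$ and $\bar z$ as above,

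$$\|DX^{-1}z-X^{-1}\bar z\|=\|\bar z_B/x_B\|\le\gamma\|X^{-1}z\|,\qquad\text{where }\gamma=\chi n^2\mu/\zeta^2 .$$

Thus $\|(I-P)DP\|\le\gamma$.

The vector $e-x^*/x$ lies in $W$, has norm at most $2n$, and is mapped to $e_N$ by $D$. Hence $\|(I-P)e_N\|\le2n\gamma$. In the same way, the vector $e-s^*/s\in W^\perp$ and the matrix $I-D$ give $\|Pe_B\|\le2n\gamma$. The lemma follows from $u-e_N=Pe_B-(I-P)e_N$ and $g\le\|u-e_N\|+\sqrt n\,\gamma$. □

Let $\varepsilon>0$ be a sufficiently small absolute constant. The solutions of $q(t)=\varepsilon^2$ cut the $t$-axis into closed intervals. We call an interval *quiet* if $q\le\varepsilon^2$ on it, and *active* otherwise. By Lemma 3, the interval that extends to $-\infty$ is quiet. We call it the *final* interval.

**Lemma 4.** *The expected number of intervals is at most $8d+1$.*

**Proof.** Each entry of $P=I-XA^{\mathrm T}(AX^2A^{\mathrm T})^{-1}AX$ is a polynomial of degree at most $2m$ in $x$, divided by $\det(AX^2A^{\mathrm T})$. Since $u=Pe$ and $g^2=\mathrm{tr}(PU^2)-\mathrm{tr}(PUPU)$, the function $q$ is a polynomial of degree at most 4 in these entries. So $\det(AX^2A^{\mathrm T})^4(q-\varepsilon^2)$ is a polynomial of degree at most $8m$ in $x$. By Lemma 3 it vanishes identically on no path, and so it has at most $8m$ zeros on average. The dual version gives $8(n-m)$. □

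**Lemma 5.** *There is an absolute constant $C$, independent of $\varepsilon$, with the following property. If $t$ lies in a quiet interval, at distance at least $r$ from its finite endpoints, then $\sqrt{q(t)}\le C\varepsilon\,\mathrm e^{-r/2}$.*

**Proof.** Put $R=2P-I$, $J=I-2U$ and $K=RJ-JR$. Then

$$R^2=I,\qquad J^2=I-4\,\mathrm{Diag}(h),\qquad \|K\|_F=4\sqrt2\,g .$$

Differentiating $W=X^{-1}\ker A$ gives $P'=-(I-P)UP-PU(I-P)$. Hence $u'=P'e=-Rh$, and

$$R'=\tfrac12RK,\qquad J'=2\,\mathrm{Diag}(Rh),\qquad h'=-JRh.\tag{6}$$

On a quiet interval, $R'$ and $J'$ are $O(\varepsilon)$, and $(JR)^2=J^2+JKR=I+O(\varepsilon)$. Differentiating the last equation in (6) therefore gives

$$\|h''-h\|=O(\varepsilon)\|h\|.$$

Using $KJ+JK=RJ^2-J^2R$, we also find $K'=-HK+G$, where

$$H=JR+\tfrac12K,\qquad G=-2\,\mathrm{Diag}(h)+2R\,\mathrm{Diag}(h)R+RJ'-J'R .$$

Here $H^2=I+O(\varepsilon)$ and $H'=O(\varepsilon)$. By (6), both $\|G\|_F$ and $\|G'\|_F$ are $O(\|h\|)$. Since $K''=H^2K-H'K-HG+G'$,

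$$\|K''-K\|_F=O(\varepsilon)\|K\|_F+O(\|h\|).$$

Let $Y=\|K\|_F^2+M^2\|h\|^2$. For an absolute constant $C_0\geq1$, the two estimates give

$$Y''\ge2\langle K,K''\rangle+2M^2h^{\mathrm T}h''\ge(2-C_0\varepsilon)Y-C_0\|K\|_F\|h\| .$$

Take $M=C_0$ and $\varepsilon\le1/(2C_0)$. Then $Y''\ge Y$. By the maximum principle on $[t-r,t+r]$,

$$Y(t)\le\big(Y(t-r)+Y(t+r)\big)\mathrm e^{-r}.$$

The lemma follows, since $Y$ and $q$ agree within absolute constant factors. □

On a quiet interval $\mathcal I$ no $u_j$ equals $\frac12$. So the set $B_{\mathcal I}=\{j:u_j<\frac12\}$ and its complement $N_{\mathcal I}$ do not depend on $t\in\mathcal I$, and

$$\|u-e_{N_{\mathcal I}}\|\le2\|h\|.\tag{7}$$

By Lemma 5, the integral of the left side over $\mathcal I$ is $O(\varepsilon)$. Let $(x,s)$ and $(\bar x,\bar s)$ be the central points at two parameters $t\ge\bar t$ in $\mathcal I$. Integrating $u$, we obtain

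$$\|(\bar x/x-e)_{B_{\mathcal I}}\|=O(\varepsilon),\qquad 0<\bar x_j/x_j\le2\,\mathrm e^{\bar t-t}\quad(j\in N_{\mathcal I}).\tag{8}$$

The same holds for $s$, with $B_{\mathcal I}$ and $N_{\mathcal I}$ interchanged. By Lemma 3, the partition of the final interval is the optimal partition.

## 4. Reaching the optimal face in predictor–corrector algorithms

We put hats on the iterates, to distinguish them from the points of the central path. Let $\mathcal N(\beta)$ be the set of strictly feasible pairs with

$$\|\hat x\hat s-\mu e\|\le\beta\mu,\qquad\text{where }\mu=\hat x^{\mathrm T}\hat s/n .$$

All directions satisfy $A\Delta x=0$ and $\Delta s\in\mathrm{range}(A^{\mathrm T})$, so the gap is an affine function of the step size.

A *corrector step* is the full step along the solution of $\hat s\Delta x+\hat x\Delta s=\mu e-\hat x\hat s$. We use the following standard fact [17]: from a point of $\mathcal N(\beta)$ with $\beta\le\frac12$, this step preserves $\mu$, stays in $\mathcal N(\beta)$, and ends in $\mathcal N(\beta^2)$.

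**Algorithm 1.** Start from any point of $\mathcal N(\frac14)$ and repeat the following steps.

1. Solve $\hat s\Delta x+\hat x\Delta s=-\hat x\hat s$. Put $\hat u=-\Delta x/\hat x$ and $\hat B=\{j:\hat u_j\le\frac12\}$, and let $\hat N$ be the complement of $\hat B$.
2. Minimize $\|\tilde x/\hat x-e\|$ subject to $A\tilde x=b$ and $\tilde x_{\hat N}=0$. Minimize $\|\tilde s/\hat s-e\|$ subject to $\tilde s-c\in\mathrm{range}(A^{\mathrm T})$ and $\tilde s_{\hat B}=0$. Stop if both problems are feasible, $\tilde x/\hat x>0$ on $\hat B$, and $\tilde s/\hat s>0$ on $\hat N$.
3. Take the longest step $\theta\le1$ along $(\Delta x,\Delta s)$ for which the open segment lies in $\mathcal N(\frac12)$.
4. Take a corrector step.

Steps 3 and 4 are the algorithm of [17]. Since $-\Delta s/\hat s=e-\hat u$, the set $\hat B$ is exactly the guess in Theorem 2 of [16]. Step 2 is the projection of Ye [24], in the scaled norm. If it succeeds, then $(\tilde x,\tilde s)$ is strictly complementary. If Step 3 reaches gap zero, its endpoint is strictly complementary by [11], and we also stop.

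Let $\omega=\sqrt{1+\|h\|}$, so that $\|J\|\le2\omega$. In the next lemma, $x,s,u,h,g$ and $\omega$ refer to the central point with the same $\mu$ as the iterate.

**Lemma 6.** *Let $(\hat x,\hat s)\in\mathcal N(\beta)$ with $\beta\le\frac14$. Then*

$$\|\hat x/x-e\|\le\tfrac54\beta,\qquad\|\hat s/s-e\|\le\tfrac54\beta,\qquad\|\hat u-u\|\le2\min(g,\omega).$$

*Moreover, Step 3 decreases $t=\ln\mu$ by an amount $\ell$ with*

$$4\sinh^2(\ell/2)\ge\frac1{5\big(\|h\|+8\omega\min(g,\omega)\big)}.\tag{9}$$

**Proof.** Put $a=\hat x/x-e\in W$, $\bar a=\hat s/s-e\in W^\perp$ and $w=(e+a)(e+\bar a)=\hat x\hat s/\mu$. By the arithmetic–geometric mean inequality,

$$a_j\bar a_j\le(\sqrt{w_j}-1)^2\le\tfrac12(w_j-1)^2 .$$

Since $a^{\mathrm T}\bar a=0$, this gives $\|a\bar a\|_1\le\beta^2$. So $\|a+\bar a\|=\|w-e-a\bar a\|\le\beta+\beta^2$. The first two bounds follow by orthogonality. In particular, $\|a\|$ and $\|\bar a\|$ are at most $\frac13$.

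Let $z=\hat u-u$ and $\gamma=\|PU(I-P)\|$. Then $\gamma\le g$ and $\gamma\le\|J\|/2\le\omega$. We have $(e+a)\hat u\in W$ and $(e+\bar a)(e-\hat u)\in W^\perp$, and therefore

$$(I-P)\big((e+a)z\big)=-(I-P)UPa,\qquad P\big((e+\bar a)z\big)=-PU(I-P)\bar a .$$

Both vectors have norm at most $\gamma/3$. Splitting the inner product of $(e+a)z$ and $(e+\bar a)z$ along $W$ and $W^\perp$ gives

$$\tfrac34\|z\|^2\le\sum_jw_jz_j^2\le2\cdot\tfrac43\|z\|\cdot\tfrac13\gamma .$$

Thus $\|z\|\le2\gamma$.

It follows that $\hat h=\hat u(e-\hat u)=h+Jz-z^2$ has norm at most $\|h\|+8\omega\gamma$. After a step $\theta$, the products of the variables are $\mu\big((1-\theta)w+\theta^2w\hat h\big)$, and their mean is $(1-\theta)\mu$. The point stays in $\mathcal N(\frac12)$ as long as $5\theta^2\|\hat h\|\le1-\theta$. With $1-\theta=\mathrm e^{-\ell}$ we have $\theta^2/(1-\theta)=4\sinh^2(\ell/2)$, which proves (9). □

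**Theorem 2.** *For each $\sigma\in\mathcal F$, start Algorithm 1 at an arbitrary point of $\mathcal N(\frac14)$, with parameter $\mu_0=\mu_0(\sigma)$.*

(a) *For all real data and all $T\ge0$, the expected number of iterations that begin with $\mu\ge\mathrm e^{-T}\mu_0$ is*

$$O\big(\kappa\log n+d\log(T+2)\big).$$

*This also holds if Step 2 is omitted.*

(b) *For integer data of input length $L\ge n$, and $\mu_0\le2^{O(L)}$, the algorithm stops with a strictly complementary pair after $O((\kappa+d)\log L)$ expected iterations.*

**Proof.** We count the iterations according to the interval in which they begin.

First consider an active interval $\mathcal I$. The right side of (9) is at least $1/(45\omega^2)$, so $\ell\ge1/(7\omega)$. By (6), $\|h'\|\le2\omega^3$, and hence $1/\omega$ is a 1-Lipschitz function of $t$. The integral of $\omega$ over each step is therefore at least $\frac18$. So at most $1+8\int_{\mathcal I}\omega\,\mathrm dt$ iterations begin in $\mathcal I$.

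By (2), $\omega\le\sqrt2(1+v)$. On $\mathcal I$ we have $q\ge\varepsilon^2$, and then (2) also gives $v+g\ge\varepsilon/8$. Thus

$$\omega=O(v+g)\quad\text{on active intervals}.\tag{10}$$

By Theorem 1 and Lemma 4, the expected number of iterations that begin in active intervals is $O(\kappa\log n+d)$.

Next consider an iteration that begins in a quiet interval, at distance at least $r$ from its finite endpoints. Since $\mathrm e^\ell\ge4\sinh^2(\ell/2)$, inequality (9) and Lemma 5 give, for small enough $\varepsilon$,

$$\ell\ge1+r/2.\tag{11}$$

Let $[t_1,t_2]$ be the part of the interval within $[\ln\mu_0-T,\ln\mu_0]$. In the upper half of $[t_1,t_2]$, each iteration changes $t_2-t$ to at least $\frac32(t_2-t)+1$. In the lower half, it changes $t-t_1$ to at most $\frac12(t-t_1)-1$. Hence $O(\log(T+2))$ iterations begin in $[t_1,t_2]$. Together with Lemma 4, this proves (a).

For an iterate in a quiet interval $\mathcal I$, inequality (7) and Lemma 6 give $\|\hat u-e_{N_{\mathcal I}}\|\le4\varepsilon<\frac12$. So

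$$\hat B=B_{\mathcal I}.\tag{12}$$

In the final interval, the guess is thus the optimal partition. Let $x^*$ be the limit of the primal central path. By (8) with $\bar t\to-\infty$, and by Lemma 6,

$$\|(x^*/\hat x-e)_B\|\le\tfrac32\big(\tfrac13+O(\varepsilon)\big)<1 .$$

The point $x^*$ is feasible for the first problem in Step 2, so $\tilde x$ satisfies the same inequality. Hence $\tilde x/\hat x>0$ on $B$. The dual argument gives $\tilde s/\hat s>0$ on $N$. The algorithm therefore stops at its first iteration in the final interval.

For integer data, Lemma 3 shows that the final interval contains all $t\le-C_1L$, for an absolute constant $C_1$. Part (b) now follows from (a) with $T=O(L)$. □

The factor $\log L$ comes only from crossing long quiet intervals. It can be removed by the trust-region direction of Lan et al. [13], which is a relaxed form of the projection in Step 2. This direction, or an approximation of it, is used to cross nearly straight parts of the path in [5, 13].

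**Algorithm 2.** Proceed as in Algorithm 1, with two changes. First, take three corrector steps in Step 4, and two before the first iteration. Every iteration then begins in $\mathcal N(1/256)$. Second, in Step 3 also try the direction given by

$$\begin{aligned}&\min\big\{\|(e+\Delta x/\hat x)_{\hat N}\|:\ \|(\Delta x/\hat x)_{\hat B}\|\le\tfrac1{32},\ A\Delta x=0\big\},\\&\min\big\{\|(e+\Delta s/\hat s)_{\hat B}\|:\ \|(\Delta s/\hat s)_{\hat N}\|\le\tfrac1{32},\ \Delta s\in\mathrm{range}(A^{\mathrm T})\big\},\end{aligned}\tag{13}$$

and take whichever of the two steps gives the smaller gap.

**Theorem 3.** *For all real data with $\mathcal F\ne\emptyset$, and arbitrary starting points in $\mathcal N(\frac14)$, Algorithm 2 stops with a strictly complementary pair after $O((\kappa+d)\log n)$ expected iterations. This is $O(n\log n)$ in general, and $O(\min(m,n-m)\log n)$ for nondegenerate data.*

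**Proof.** Each step decreases $t$ at least as much as the step of Algorithm 1 from the same point. So the bound for the active intervals, inequality (11), and termination in the final interval all remain valid. By Lemma 4, it suffices to show that $O(\log n)$ iterations begin in any quiet interval with a finite lower endpoint $\bar t$.

Suppose that an iteration begins at a point $t$ of this interval with $t-\bar t>\ln(200\sqrt n)$. Let $(\bar x,\bar s)$ be the central point at $\bar t$. By (8), (12) and Lemma 6, the directions $\bar x-\hat x$ and $\bar s-\hat s$ are feasible in (13) when $\varepsilon$ is small. Their objective values are at most $3\sqrt n\,\mathrm e^{\bar t-t}$.

For the solutions of (13), define the vectors

$$a=\big((\Delta x/\hat x)_{\hat B},\ (\Delta s/\hat s)_{\hat N}\big),\qquad z=\big((e+\Delta s/\hat s)_{\hat B},\ (e+\Delta x/\hat x)_{\hat N}\big).$$

Then $\|a\|\le\frac1{20}$ and $\|z\|\le5\sqrt n\,\mathrm e^{\bar t-t}$. With $w=\hat x\hat s/\mu$,

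$$\frac{(\hat x+\theta\Delta x)(\hat s+\theta\Delta s)}{(1-\theta)\mu}=w\,(e+\theta a)\Big(e+\frac{\theta z}{1-\theta}\Big).$$

As long as $1-\theta\ge100\sqrt n\,\mathrm e^{\bar t-t}$, the right side is within distance $\frac18$ of $e$, so the point lies in $\mathcal N(\frac12)$. At the largest such $\theta$, the new parameter is less than $200\sqrt n\,\mathrm e^{\bar t}$, which is less than $\mu$. Since the gap is affine in $\theta$, a longer step only decreases it further.

After one iteration we therefore have $t-\bar t\le\ln(200\sqrt n)$. By (11), the algorithm leaves the interval within $O(\log n)$ further iterations. □

## 5. A lower bound

For $0<\eta<1$, let $\mathcal W(\eta)$ be the set of strictly feasible pairs with $\eta\mu\le x_js_j\le\mu/\eta$ for all $j$, where $\mu=x^{\mathrm T}s/n$. This two-sided neighborhood contains $\mathcal N(\frac12)$ when $\eta\le\frac12$.

**Theorem 4.** *Fix $0<\eta<1$. For all sufficiently large $n$ and all $0<m<n$, there are nondegenerate rational data, of length polynomial in $n$, with the following property. For each $\sigma\in\mathcal F$, take any polygonal path in $\mathcal W(\eta)$ along which $\mu$ is nonincreasing and goes from $(4n+5)^n$ to 1. Then the expected number of segments is $\Omega(d\log n)$, where the constant depends only on $\eta$.*

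**Proof.** Let $k=n-m$, $\Lambda=4n+5$ and $a_j=\Lambda^j$. Let $Ax=b$ express that $x_j=f(a_j)$ for a monic polynomial $f$ of degree $k$. That is, the $m$ divided differences of order $k$ on consecutive nodes equal 1. Let $c^{\mathrm T}x$ be minus the divided difference on the first $k$ nodes. The dual equations then read

$$\sum_js_j\,p(a_j)=-(\text{coefficient of }z^{k-1}\text{ in }p)\quad\text{for all polynomials }p(z)\text{ of degree}<k.\tag{14}$$

Every $k$-element set $Q\subset\{1,\dots,n\}$ is the complement of a basis. The basic solution is $f=\prod_{l\in Q}(z-a_l)$, which is nonzero at the other nodes. Taking $p=f/(z-a_l)$ in (14) shows that the dual basic solution has $s_l\ne0$ for $l\in Q$. So the data are nondegenerate. In particular, an optimal basis determines $\sigma$, and $\nu\le\binom nk$.

Given $w>0$, the equation

$$\sum_j\frac{w_j}{z-a_j}=1\tag{15}$$

has one root $r_l$ in each interval $(a_l,a_{l+1})$, where $a_{n+1}=\infty$. Comparing coefficients gives $\sum_l(r_l-a_l)=e^{\mathrm T}w$. For a $k$-element set $Q$, put

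$$x_j=\prod_{l\in Q}(a_j-r_l),\qquad s_j=w_j/x_j.\tag{16}$$

By (15), equation (14) holds for each of the $k$ polynomials $\prod_{i\in Q\setminus\{l\}}(z-r_i)$, and these form a basis of the polynomials of degree less than $k$. So (16) is strictly feasible for the signs $\sigma_j=(-1)^{|\{l\in Q:\,l\ge j\}|}$.

Different sets $Q$ give different sign vectors. Hence a uniform $\sigma\in\mathcal F$ corresponds to a uniform $Q$. By uniqueness, every strictly feasible pair has the form (16) with $w=xs$.

Suppose that $j>n/2$, $j-1\in Q$ and $j\notin Q$. We compare $|x_j|$ at two points of $\mathcal W(\eta)$, with $\mu=a_j$ and $\mu=a_j/(4n)$. At both points, $0<r_l-a_l\le n\mu\le na_j$ for all $l$.

For $l>j$, the factor $|a_j-r_l|$ equals $a_l$ within a relative error $n\Lambda^{j-l}$. For $l<j-1$, it equals $a_j$ within a relative error $\Lambda^{l+1-j}$. These errors sum to at most $(n+1)/(\Lambda-1)=\frac14$. So the product of the factors with $l\ne j-1$ changes by a factor of at most 2 between the two points.

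It remains to examine $r=r_{j-1}$. At $\mu=a_j/(4n)$ we have $r\le a_{j-1}+a_j/4$, so $a_j-r\ge a_j/2$. At $\mu=a_j$, equation (15) gives, for large $n$,

$$\frac{w_j}{a_j-r}=\sum_{i<j}\frac{w_i}{r-a_i}-\sum_{i>j}\frac{w_i}{a_i-r}-1\ \ge\ (j-1)\eta-\frac1\eta-1\ \ge\ \frac{\eta n}4 ,$$

so $a_j-r\le4a_j/(\eta^2n)$. Thus $|x_j|$ grows by a factor of at least $\eta^2n/16$ while $\mu$ falls from $a_j$ to $a_j/(4n)$.

On the other hand, consider a segment in $\mathcal W(\eta)$ that goes from $(x,s)$, with parameter $\mu$, to a pair $(\bar x,\bar s)$ with no larger parameter. At its midpoint, the $j$th product is at least $\bar x_js_j/4\ge(\bar x_j/x_j)\eta\mu/4$, and it is at most $\mu/\eta$. Hence $\bar x_j/x_j\le4/\eta^2$.

It follows that the range $a_j/(4n)\le\mu\le a_j$ meets $\Omega(\log n)$ segments and contains all but two of them. These ranges are disjoint for different $j$. Finally, each $j>n/2$ satisfies $j-1\in Q$ and $j\notin Q$ with probability $m(n-m)/(n(n-1))\ge d/(2n)$. The expected number of such indices is therefore at least $d/4$. □

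In this example $T=n\ln(4n+5)$, so Theorem 2(a) gives $O(d\log n)$. The ordinary predictor–corrector algorithm is thus optimal on these data, up to a constant factor, among all methods that follow the path in a fixed two-sided neighborhood. Theorem 4 concerns the reduction of the gap. It does not exclude an early lucky guess of the optimal partition, and it does not cover one-sided neighborhoods.

## 6. Additional remarks

*The average curvature of the central path*

Sonnevend et al. [20] measure the difficulty of a central path by the scaling-independent integral $\int\|h\|^{1/2}\,\mathrm dt$. Monteiro and Tsuchiya [19] bounded it over the whole path in terms of $n$ and a condition number of $A$. By Lemma 5, each quiet interval contributes $O(1)$ to this integral. By (10), the integrand is $O(v+g)$ on the active intervals. Theorem 1 and Lemma 4 therefore give

$$\mathbb E\int_{-\infty}^\infty\|h\|^{1/2}\,\mathrm dt=O(\kappa\log n+d)$$

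for all real data with $\mathcal F\ne\emptyset$. This is the analogue of the theorem of Dedieu et al. [7] for the curvature that governs the step size.

*Obtaining a starting point*

Like the results of [1, 7, 12], ours concern the path itself and do not include the cost of reaching it. The usual artificial problems add data that depend on $\sigma$. Their central paths then no longer lie on one algebraic curve of the kind used in Lemma 1. For the simplex method, lexicographic initializations give complete algorithms with $O(d^2)$ expected pivots on nondegenerate data [2, 3, 21]. We do not know whether an interior-point algorithm can find its own starting point within $O(n\log n)$ expected iterations in this model.
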